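\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\fin}{\ $\diamondsuit$}

\title[Left invertibility is undecidable in dimension one]{Uniform left invertibility of output-quantized linear systems with algebraic data is undecidable in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the scalar system $x(k+1)=ax(k)+u(k)$, $y(k)=\lfloor x(k)\rfloor$, with inputs in a finite alphabet. For transcendental $a$ it is known to be uniformly left invertible exactly when distinct inputs are at least $1+|a|$ apart. We prove that no effective criterion covers the algebraic case. For each $a$ in an explicit dense set of real algebraic numbers of large degree, no algorithm decides, given a finite alphabet in $\Q(a)$, whether the system is uniformly left invertible. For these $a$ it is also undecidable whether uniform left invertibility agrees with left D-invertibility, and the observation window needed for inversion has no computable bound. In higher dimension, both properties are undecidable for rational alphabets and one fixed rational matrix with eigenvalues $2$ and $1/2$.
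\end{abstract}

\maketitle

\section{Introduction}

A system is left invertible when its inputs can be reconstructed from its outputs. For linear systems this is settled by a rank test \cite{SM}, and for finite automata by a search in a finite graph \cite{Even}. Linear systems with a finite input alphabet and a quantized output lie between these two classes, and one would expect a test for them too.

Dubbini, Piccoli and Bicchi \cite{DPB} approached the question through a stronger property, left D-invertibility, which involves only the difference of two orbits. They showed that the two properties coincide when the entries of the dynamic matrix are algebraically independent. They also gave an algorithm for left D-invertibility of observable systems without eigenvalues of modulus one, provided that a certain attractor misses the boundary of a strip. They left open the case of algebraically dependent entries, which includes every rational or algebraic matrix.

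In dimension one, left D-invertibility reduces to a single inequality. Dubbini, Monge and Bicchi \cite[Problem 1]{DMB} asked for conditions under which it is equivalent to left invertibility. Using the quantitative Kronecker theorem of \cite{DM}, they confined the possible discrepancy, for algebraic $a$, to alphabets whose smallest gap is close to $1+|a|$. The behaviour in that range remained undetermined.

Our main result (Theorem \ref{main}) is that no algorithm can determine it. Uniform left invertibility of the scalar system is undecidable for a fixed algebraic $a$, with the alphabet $\mathcal U\subset\Q(a)$ as the only datum. This holds whenever $a$ has degree $2N$, with $N\ge10^6$, and $a^N$ is a real quadratic unit. Such numbers are dense in $\R$. A second result (Theorem \ref{rational}) gives undecidability of both properties for rational data in a fixed large dimension. It shows that the boundary hypothesis in the algorithm of \cite{DPB} cannot be removed.

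Undecidability is known for stability and mortality of planar piecewise affine maps \cite{BBKPT}, for reachability in linear systems whose control set is a finite union of affine subspaces \cite{FOPSW}, and for comparison of discounted-sum automata with several discount factors \cite{BH}. Those models allow several linear parts or infinite control sets. Here there is one real variable, one multiplier and a finite alphabet. Moreover the initial state is arbitrary, so, as in Hooper's immortality problem \cite{Hooper}, a computation cannot simply be initialized.

The proof has two parts. First, the Galois conjugates of $a$ let the quantizer compare the future of a symbolic sequence with its reversed past. This uses the Kronecker argument of \cite{DPB,DMB} and the coding of toral automorphisms by homoclinic points \cite{LS,SV}. Second, a bounded number of such comparisons can force a sequence to contain arbitrarily large Wang tilings. This uses a variant of the paperfolding sequence \cite{DMP} and a hierarchy in the spirit of Berger and Robinson \cite{Berger,Robinson}.

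Section 2 explains the mechanism on an example. Sections 3 and 4 give the definitions and the classical results we need. Section 5 proves the main theorem, and Section 6 treats rational systems. Examples and conclusions are in Sections 7 and 8. The Appendix contains the combinatorial construction, and Section 9 lists the notation.

\section{An illustrative example}

This section is only motivation. Let $a=\varphi$ be the golden ratio, let $\varepsilon>0$ be small, and take the two inputs
\[g+\frac{1-\varphi}2\pm\frac{(1+\varphi)(1-2\varepsilon)}2 .\]
Their distance is just below $1+\varphi$. Suppose two orbits receive different inputs once and keep equal outputs for a long time. Then they must stay at distance about $1-2\varepsilon$, so they barely fit in one cell. The shifted midpoint $\mu=(x+x'-1)/2$ must therefore stay within about $\varepsilon$ of an integer. It satisfies
\[\mu(k+1)=\varphi\mu(k)+g,\qquad \mu(k+2)-\mu(k+1)-\mu(k)=\varphi g .\]
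So the system is invertible if $\varphi g$ is farther than $3\varepsilon$ from $\Z$, and is not invertible if $g=0$. The difference of the orbits cannot distinguish these cases.

Modulo one, the midpoint obeys a recurrence of order two, with roots $\varphi$ and $\bar\varphi=-1/\varphi$. For $w\in\Z[\varphi]$ we have $w\varphi^n\equiv-\bar w\bar\varphi^n \pmod 1$, so this sequence tends to zero modulo one in both directions. Superpose such sequences, with weights $w_t$ and centres $2Lt$. At time $2Lt$ the other centres contribute
\[\sum_{j\ge1}\varphi^{-2Lj}\,(w_{t+j}-\bar w_{t-j}).\]
If $L$ is large, the sign of this sum is that of its first nonzero term. A cell boundary can thus detect the first place where the future differs from the mirror image of the past, however distant that place is. With $a=\varphi^{1/N}$ we obtain $N$ such comparisons, one for each residue of the time modulo $N$.

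\section{Basic setting}

We write $\|x\|$ for the distance from $x\in\R$ to $\Z$, and $\pi_p$ for the projection on the first $p$ coordinates. Following \cite{DPB}, we study
\begin{equation}\label{sys}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=\lfloor\pi_px(k)\rfloor,\qquad u(k)\in\mathcal U,
\end{equation}
where $\mathcal U$ is finite and $x(0)\in\R^d$ is arbitrary. The scalar case is
\begin{equation}\label{scalar}
x(k+1)=ax(k)+u(k),\qquad y(k)=\lfloor x(k)\rfloor .
\end{equation}

\begin{Definition}\label{uli}
System \eqref{sys} is uniformly left invertible (ULI) if there is $l$ such that any two orbits with $y(k)=y'(k)$ for $0\le k\le 2l+1$ satisfy $u(l)=u'(l)$. It is uniformly left D-invertible (ULDI) if the same holds with $y(k)=y'(k)$ replaced by $\pi_p(x(k)-x'(k))\in\,]-1,1[^p$.\fin
\end{Definition}

This is the form in which the notions are used in the proofs of \cite{DPB}. In \cite{DMB} only the outputs from time $l$ onwards are used to recover $u(l)$. Remark \ref{conv} covers that convention when $|a|>1$. Clearly ULDI implies ULI.

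\begin{Definition}\label{adm}
A real number $a$ is admissible if, for some $N\ge10^6$, it is algebraic of degree $2N$ and $\beta=a^N$ is a unit of a real quadratic field.\fin
\end{Definition}

An element of $\Q(a)$ is given by its rational coordinates in the basis $1,a,\dots,a^{2N-1}$. Arithmetic and order in $\Q(a)$ are then computable.

\section{Background: density and tilings}

\begin{Theorem}[\cite{DPB,DMB}]\label{known}
System \eqref{scalar} is ULDI if and only if $|u-u'|\ge1+|a|$ for all distinct $u,u'\in\mathcal U$. If $a$ is transcendental, it is ULI if and only if it is ULDI.\fin
\end{Theorem}

\begin{Theorem}[Kronecker, Weyl; see \cite{KN}]\label{kw}
(i) If $\vartheta_1,\dots,\vartheta_n\in\R$ are linearly independent over $\Q$, then $\{(\theta\vartheta_1,\dots,\theta\vartheta_n):\theta\in\R\}$ is dense modulo $\Z^n$.

(ii) If the linear part of an affine function $\Phi:\Z^n\to\R$ has an irrational coefficient, then the values of $\Phi$ on $\{1,\dots,M\}^n$ become equidistributed modulo one as $M\to\infty$.\fin
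\end{Theorem}

A Wang tile is a unit square with coloured sides. A finite set $\mathcal T$ of Wang tiles tiles a region if translated copies cover it with equal colours on adjacent sides. By compactness, $\mathcal T$ tiles the plane if and only if it tiles arbitrarily large squares.

\begin{Theorem}[Berger \cite{Berger}]\label{berger}
No algorithm decides whether a given nonempty finite set of Wang tiles tiles the plane.\fin
\end{Theorem}

\section{Mirror systems and left invertibility}

\begin{Definition}\label{track}
Let $\Sigma$ be a finite alphabet. A track is a map $\kappa$ from $\Sigma$ to a finite set with an involution $\alpha\mapsto\alpha^*$. Given $\sigma\in\Sigma^\Z$, write $\kappa(t)$ for $\kappa(\sigma(t))$. The points $t\pm j$ match on $\kappa$ if $\kappa(t+j)=\kappa(t-j)^*$. The radius $R_\kappa(t)$ is the least $j\ge1$ for which they do not match, or $\infty$ if there is none. If $R=R_\kappa(t)$ is finite, the outcome at $t$ is the pair $(\kappa(t-R),\kappa(t+R))$.

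A comparison is a track with a total order on its target set. Its sign at $t$ is $+1$ if $\kappa(t+R)>\kappa(t-R)^*$, is $-1$ if $\kappa(t+R)<\kappa(t-R)^*$, and is $0$ if $R=\infty$.\fin
\end{Definition}

\begin{Definition}\label{mirror}
A mirror system consists of a finite alphabet $\Sigma$, a set of allowed pairs of letters, comparisons $\kappa_0,\dots,\kappa_{N-1}$, and maps $\varsigma_i:\Sigma\to\{-1,0,1\}$. A sequence $\sigma\in\Sigma^\Z$ is allowed if all its pairs of consecutive letters are allowed.

An allowed sequence is a strict solution if the sign of $\kappa_i$ at $t$ equals $\varsigma_i(\sigma(t))$ whenever $\varsigma_i(\sigma(t))\ne0$. It is a weak solution if, in the same cases, the sign is $\varsigma_i(\sigma(t))$ or $0$.\fin
\end{Definition}

\begin{Proposition}\label{core}
From a nonempty finite set $\mathcal T$ of Wang tiles one can compute a mirror system with at most $10^6$ comparisons for which the following are equivalent: $\mathcal T$ tiles the plane; there is a strict solution; there is a weak solution.
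\end{Proposition}

\emph{Proof:} The construction is given in the Appendix.\fin

\begin{Theorem}\label{main}
Let $a$ be admissible. From a nonempty finite set $\mathcal T$ of Wang tiles one can compute a finite alphabet $\mathcal U\subset\Q(a)$ such that system \eqref{scalar} is not ULDI, and is ULI if and only if $\mathcal T$ does not tile the plane.

Hence no algorithm decides, given a finite $\mathcal U\subset\Q(a)$, whether \eqref{scalar} is ULI, or whether ULI and ULDI agree for it.
\end{Theorem}

We need two lemmas. The first reduces a pair of orbits to its midpoint.

\begin{Lemma}\label{mid}
Let $|a|>1$, and let $\varepsilon>0$ satisfy
\begin{equation}\label{small}
1-2\varepsilon(1+|a|)\ge1/|a| .
\end{equation}
Let $\mathcal G\subset\R$ be a finite set whose elements are more than $2(1+|a|)$ apart. Put
\[v=(1+|a|)(1-2\varepsilon),\qquad \mathcal U=\Big\{g+\frac{1-a}2\pm\frac v2:\ g\in\mathcal G\Big\},\]
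and consider the midpoint system
\begin{equation}\label{midsys}
\mu(k+1)=a\mu(k)+g(k),\qquad g(k)\in\mathcal G .
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{midsys} has arbitrarily long orbits with $\|\mu\|<\varepsilon$, then \eqref{scalar} has arbitrarily long pairs of orbits with equal outputs whose inputs differ at every step.
\item[(b)] If \eqref{scalar} has arbitrarily long pairs of orbits with equal outputs and $u(0)\ne u'(0)$, then for every $\delta>0$ system \eqref{midsys} has arbitrarily long orbits with $\|\mu\|\le\varepsilon+\delta$.
\end{itemize}
\end{Lemma}

\emph{Proof:} Put $\chi=-a/|a|$ and $z^\circ(k)=\chi^{k-1}(1-2\varepsilon)$. Then $z^\circ(k+1)=az^\circ(k)+\chi^kv$.

(a) The sequences $\mu(k)+\frac12\pm\frac12z^\circ(k)$ are orbits of \eqref{scalar} with inputs $g(k)+\frac{1-a}2\pm\frac12\chi^kv$. If $n\in\Z$ and $|\mu(k)-n|<\varepsilon$, both lie in $]n,n+1[$ at time $k$.

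(b) Suppose the outputs agree for $0\le k\le K$, and put $z=x-x'$. Then $|z(k)|<1$, so $|u(k)-u'(k)|<1+|a|$ for $k<K$. Hence $u(k)$ and $u'(k)$ come from the same $g(k)\in\mathcal G$, and their difference is $0$ or $\pm v$. Exchanging the orbits if necessary, assume $u(0)-u'(0)=v$.

If $u(k)-u'(k)=\chi^kv$, then $\chi^kz(k+1)>v-|a|\ge1/|a|$ by \eqref{small}. Thus $\chi^{k+1}az(k+1)<-1$, and $|z(k+2)|<1$ forces $u(k+1)-u'(k+1)=\chi^{k+1}v$. By induction the input difference is $\chi^kv$ for every $k<K$. It follows that $\mu=(x+x'-1)/2$ is an orbit of \eqref{midsys}, and that
\[|z(k)-z^\circ(k)|=|a|^{k-K}|z(K)-z^\circ(K)|\le2|a|^{k-K}.\]
Since $x(k)$ and $x'(k)$ share a cell,
\[\|\mu(k)\|\le\frac{1-|z(k)|}2\le\varepsilon+|a|^{k-K}.\]
Restrict to $k\le K/2$ and let $K$ grow.\fin

\begin{Lemma}\label{sim}
Let $a$ be admissible of degree $2N$, with $|a|>1$. From a mirror system with $N$ comparisons one can compute $\varepsilon\in\Q(a)$ and $\mathcal G\subset\Q(a)$, satisfying the hypotheses of Lemma \ref{mid}, with the following properties.
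\begin{itemize}
\item[(a)] If there is a strict solution, then \eqref{midsys} has arbitrarily long orbits with $\|\mu\|<\varepsilon$.
\item[(b)] If for every $\delta>0$ system \eqref{midsys} has arbitrarily long orbits with $\|\mu\|\le\varepsilon+\delta$, then there is a weak solution.
\end{itemize}
\end{Lemma}

\emph{Proof:} Let $\beta=a^N$, and let a bar denote conjugation in $\Q(\beta)$, so that $\beta\bar\beta=\pm1$. The minimal polynomial of $a$ is
\[P(X)=X^{2N}-(\beta+\bar\beta)X^N+\beta\bar\beta=\sum_jp_jX^j .\]
Put $\Lambda=\sum_j|p_j|$, and write $Pf(k)=\sum_jp_jf(k+j)$ for a sequence $f$. No root of $P$ has modulus one. Hence the only bounded $f:\Z\to\R$ with $Pf=0$ is $f=0$.

\smallskip
\emph{Step 1: weights.} For each comparison there is a strictly increasing map $w$ from its target set to $\Z[\beta]$ with $w(\alpha^*)=\overline{w(\alpha)}$. To construct it, start from widely spaced increasing integer values. Keep them at the fixed points of the involution. For each pair $\alpha\ne\alpha^*$, replace the two values by a nearest point of the lattice $\{(w,\bar w):w\in\Z[\beta]\}\subset\R^2$. This moves them by a bounded amount, so the order is preserved.

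Let $w_i:\Sigma\to\Z[\beta]$ be the composition of $\kappa_i$ with this map. Let $C$ be a positive integer bounding all $|w_i|$ and $|\bar w_i|$. For $w\in\Z[\beta]$ define
\[h_w(n)=w\beta^n\quad(n<0),\qquad h_w(n)=-\bar w\bar\beta^n\quad(n\ge0).\]
Traces of algebraic integers are integers, so $h_w(n)\equiv w\beta^n\pmod1$ for every $n$.

\smallskip
\emph{Step 2: a graph.} Let $L$ be a large integer, and put $\varepsilon=5C|\beta|^{-L}$. The vertices are the triples $q=(\alpha,n,i)$ with $\alpha\in\Sigma$, $-L\le n<L$ and $0\le i<N$. An edge either keeps $\alpha$ and increases $Nn+i$ by one, or goes from $(\alpha,L-1,N-1)$ to $(\alpha',-L,0)$ with $(\alpha,\alpha')$ allowed. The edge set $\mathcal E$ has at most $2LN|\Sigma|^2$ elements.

Up to a shift of time, the bi-infinite paths $(q_k)$ are those obtained from allowed sequences $\sigma$ by $q_{N(2Lt+n)+i}=(\sigma(t),n,i)$. For such a sequence define
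\[F(Nn+i)=\sum_{t\in\Z}h_{w_i(\sigma(t))}(n-2Lt)\qquad(n\in\Z,\ 0\le i<N).\]
The series converges absolutely, and each term contributes an integer to $PF(k)$. Thus
\begin{equation}\label{PF}
PF(k)\in\Z\qquad\text{for all }k .
\end{equation}
For $q=(\alpha,n,i)$ put $h(q)=h_{w_i(\alpha)}(n)$, and let $E(k)=F(k)-h(q_k)$. If $\beta^{-2L}\le\frac12$, then
\[|E(k)|\le2C\sum_{j\ge1}|\beta|^{-(2j-1)L}<\varepsilon .\]
At the centres of the blocks,
\begin{equation}\label{sign}
E(2NLt+i)=\sum_{j\ge1}\beta^{-2Lj}\Big(w_i(\sigma(t+j))-\overline{w_i(\sigma(t-j))}\Big).
\end{equation}
The brackets take finitely many values. For large $L$, independently of $\sigma$, the first nonzero term dominates, so the sign of \eqref{sign} is the sign of $\kappa_i$ at $t$. Fix $L$ so large that these properties and \eqref{small} hold, and also
\begin{equation}\label{Lbig}
3\Lambda\varepsilon<1,\qquad 2\Lambda\varepsilon\,|\mathcal E|^{2N}<1 .
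\end{equation}
This is possible because $\varepsilon$ decays exponentially in $L$, while $|\mathcal E|$ grows linearly.

Put $m(q)=h(q)+\varsigma_i(\alpha)\varepsilon$ if $q=(\alpha,0,i)$, and $m(q)=h(q)$ otherwise. From $|E|<\varepsilon$ and \eqref{sign} we obtain
\begin{align}
\sigma\text{ is a strict solution}&\ \Longrightarrow\ |F(k)-m(q_k)|<\varepsilon\text{ for all }k,\label{one}\\
|F(k)-m(q_k)|\le\varepsilon\text{ for all }k&\ \Longrightarrow\ \sigma\text{ is a weak solution}.\label{two}
\end{align}

\smallskip
\emph{Step 3: the inputs.} Let $o(q)=m(q)+\nu_q$, with integers $\nu_q$ still to be chosen. For an edge $e$ with source $e^-$ and target $e^+$ put
\[g_e=a\,o(e^-)-o(e^+),\qquad\mathcal G=\{g_e:e\in\mathcal E\}.\]
System \eqref{midsys} may apply these inputs in any order. We choose $\nu$ so that only paths keep $\|\mu\|$ small.

Write $P(X)=(X-a)\sum_{j=0}^{2N-1}r_jX^j$. Each $r_j$ is a monic integer polynomial in $a$ of degree $2N-1-j$. Hence $r_0,\dots,r_{2N-2}$ and $r_{2N-1}=1$ are linearly independent over $\Q$. Also $ar_j\equiv r_{j-1}\pmod 1$, where $r_{-1}=0$. Every orbit of \eqref{midsys} with inputs $g_{e_k}$ satisfies
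\begin{equation}\label{Phi}
P\mu(k)=\Phi(e_k,\dots,e_{k+2N-1}),\quad\text{where }\Phi(e_0,\dots,e_{2N-1})=\sum_jr_jg_{e_j}.
\end{equation}
For a fixed word of edges, $\Phi$ is affine in $\nu$. The coefficient of $\nu_q$ is congruent modulo one to
\[\sum_{j=0}^{2N-2}r_j\big(\mathbf 1[e_{j+1}^-=q]-\mathbf 1[e_j^+=q]\big).\]
If the word is not a path, this number is irrational for some $q$. By Theorem \ref{kw}(ii), the vectors $\nu$ with $\|\Phi\|\le\Lambda\varepsilon$ then have density $2\Lambda\varepsilon$.

For $e\ne e'$, the function $g_e-g_{e'}$ of $\nu$ is affine and nonconstant, because $a$ is irrational. So $|g_e-g_{e'}|\le2(1+|a|)$ holds only on a set of density zero. By \eqref{Lbig} there is a vector $\nu$ for which the $g_e$ are more than $2(1+|a|)$ apart and
\begin{equation}\label{path}
\|\Phi(e_0,\dots,e_{2N-1})\|\le\Lambda\varepsilon\ \Longrightarrow\ e_0,\dots,e_{2N-1}\text{ is a path}.
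\end{equation}
The weights, $L$ and $\nu$ can all be found by searches that terminate, using exact arithmetic in $\Q(a)$.

\smallskip
\emph{Step 4: proof of (a).} Take a strict solution, with its path $(q_k)$ and its sequence $F$, and fix $K$. By Theorem \ref{kw}(i) there are real numbers $\theta$ for which $\|\theta a^k-F(k)\|$ is arbitrarily small for $0\le k<2N$. Since $P$ is monic, \eqref{PF} extends this to $0\le k\le K$. By \eqref{one} we can therefore choose $\theta$ with
\[\|\theta a^k-m(q_k)\|<\varepsilon\qquad(0\le k\le K).\]
Then $\mu(k)=\theta a^k-o(q_k)$ is the required orbit.

\smallskip
\emph{Step 5: proof of (b).} Take orbits whose lengths tend to infinity and whose $\delta$ tends to zero. Centre them at time $0$, and pass to a subsequence along which each input is eventually constant and each state converges modulo one. We obtain edges $e_k$ and numbers $\hat\mu(k)\in[-\varepsilon,\varepsilon]$, for $k\in\Z$, with
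\[P\hat\mu(k)\equiv\Phi(e_k,\dots,e_{k+2N-1})\pmod1 .\]
By \eqref{path} the edges form a bi-infinite path $(q_k)$. After a shift, it comes from an allowed sequence $\sigma$, with associated sequence $F$.

The sequence $-o(q_k)$ is an orbit with the same inputs, so it satisfies \eqref{Phi}. Together with \eqref{PF}, this shows that
\[\Delta(k)=\hat\mu(k)+m(q_k)-F(k)\]
has $P\Delta(k)\in\Z$. But $|\Delta|\le3\varepsilon$ and $3\Lambda\varepsilon<1$. Hence $P\Delta=0$, and so $\Delta=0$. Therefore $|F(k)-m(q_k)|\le\varepsilon$ for all $k$, and \eqref{two} applies.\fin

\medskip
\emph{Proof of Theorem \ref{main}:} First let $|a|>1$. Take the mirror system of Proposition \ref{core}, and add comparisons with $\varsigma_i=0$ until there are $N$. Lemmas \ref{sim} and \ref{mid} produce $\mathcal U\subset\Q(a)$. Since $0<v<1+|a|$, the system is not ULDI by Theorem \ref{known}.

If $\mathcal T$ tiles the plane, there is a strict solution, and parts (a) of the two lemmas show that the system is not ULI. Conversely, suppose it is not ULI. For each $l$, take a pair violating Definition \ref{uli} and discard its first $l$ steps. This gives the hypothesis of Lemma \ref{mid}(b). By parts (b) there is a weak solution, so $\mathcal T$ tiles the plane.

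Now let $|a|<1$. Then $1/a$ is admissible. Reversing time turns the system with data $(1/a,\mathcal U)$ into the system with data $(a,-a\,\mathcal U)$. Both properties in Definition \ref{uli} are invariant under this reversal, so the first case applies. The undecidability statements follow from Theorem \ref{berger}.\fin

\begin{Remark}\label{conv}
For $|a|>1$ the proof gives a stronger alternative. If $\mathcal T$ does not tile the plane, then $y(0),\dots,y(K)$ determine $u(0)$ for some $K$. If it does, there are arbitrarily long pairs of orbits with equal outputs whose inputs differ at every step. So in this case the theorem also holds with the convention of \cite{DMB}.\fin
\end{Remark}

\begin{Corollary}
Let $a$ be admissible. There is no computable function that assigns to every finite $\mathcal U\subset\Q(a)$ an integer $l$ that works in Definition \ref{uli} whenever \eqref{scalar} is ULI.
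\end{Corollary}

\emph{Proof:} The initial states compatible with given input and output strings form a computable interval. So the failure of a given $l$ can be certified by enumerating strings. With a computable bound, the alphabets that are not ULI would be recursively enumerable, and so would the tile sets that tile the plane. The other tile sets are recursively enumerable by compactness. This contradicts Theorem \ref{berger}.\fin

\medskip
The proof also applies to a relative of Mahler's question \cite{Mahler} on the fractional parts of $\theta(3/2)^k$.

\begin{Corollary}
Let $a$ be admissible, with $|a|>1$. Consider a finite directed graph with an open arc $I_q\subset\R/\Z$ at each vertex, the endpoints being in $\Q(a)$. It is undecidable whether for every $K$ there are $\theta\in\R$ and a path $q_0,\dots,q_K$ with $\theta a^k\in I_{q_k}$ modulo one for $0\le k\le K$.
\end{Corollary}

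\emph{Proof:} Use the graph of Lemma \ref{sim}, with $I_q=\,]m(q)-\varepsilon,m(q)+\varepsilon[$. By Step 4, a strict solution gives such $\theta$ and paths. Conversely, these give orbits $\mu(k)=\theta a^k-o(q_k)$ with $\|\mu\|<\varepsilon$, and hence a weak solution. Apply Proposition \ref{core} and Theorem \ref{berger}.\fin

\section{Output-quantized linear systems with rational data}

With enough outputs, the comparisons can be made by the difference of the two orbits. Algebraic numbers are then unnecessary.

\begin{Theorem}\label{rational}
Let $p=2\cdot10^6+1$, $d=2p$, $B=I_d$, and
\[A=\begin{pmatrix}\frac52I_p&-I_p\\ I_p&0\end{pmatrix}.\]
Given a finite $\mathcal U\subset\Q^d$, it is undecidable whether \eqref{sys} is ULI, and it is undecidable whether \eqref{sys} is ULDI.
\end{Theorem}

\emph{Proof:} For two orbits write $u-u'=(v_1,v_2)\in\R^p\times\R^p$ and $\zeta=\pi_p(x-x')$. Then
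\begin{equation}\label{rec}
\zeta(k+2)-\tfrac52\zeta(k+1)+\zeta(k)=v_1(k+1)-v_2(k),
\end{equation}
and every solution of \eqref{rec} arises from a suitable $x(0)-x'(0)$. Take the mirror system of Proposition \ref{core}, padded to $N=10^6$ comparisons. We use $2N$ test coordinates, indexed by $(i,\varsigma)$ with $\varsigma=\pm1$, and one control coordinate.

Let $\mathrm{rk}$ denote rank in the order of $\kappa_i$. For a letter $\alpha$ put
\[h_{i,\alpha}(n)=\mathrm{rk}(\kappa_i(\alpha))\,2^n\quad(n<0),\qquad h_{i,\alpha}(n)=-\mathrm{rk}(\kappa_i(\alpha)^*)\,2^{-n}\quad(n\ge0).\]
For an allowed $\sigma$ and $k=2Lt+n$ with $-L\le n<L$, call $(\sigma(t),n)$ the phase at $k$, and put
\[E_i(k)=\sum_{t'\ne t}h_{i,\sigma(t')}(k-2Lt').\]
As in \eqref{sign}, we can fix $L\ge3$ so that $|E_i|<\frac12$ and $E_i(2Lt)$ has the sign of $\kappa_i$ at $t$. Define
\[\zeta^\sigma_{i,\varsigma}(k)=\begin{cases}1-\varsigma E_i(k)&\text{if }n=0\text{ and }\varsigma_i(\sigma(t))=\varsigma,\\ \frac12-\varsigma E_i(k)&\text{otherwise.}\end{cases}\]
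If $\sigma$ is a strict solution, all these numbers lie in $]0,1[$. If they are all at most $1$, then $\sigma$ is a weak solution.

The sequences $2^{\pm n}$ solve the homogeneous equation \eqref{rec}. Hence the left side of \eqref{rec}, evaluated on $\zeta^\sigma$, is a rational vector determined by the phases at $k$, $k+1$ and $k+2$. Form the graph whose vertices are pairs, and whose edges are triples, of phases that may follow one another. Let $f_e$ be the vector just described for the edge $e$. Number the vertices by $\nu_q\in\{1,\dots,M\}$, and the edges by distinct positive integers $\nu_e$.

Let $v_e$ equal $(0,-f_e)$ on the test coordinates and $(5\nu_{e^-},5\nu_{e^+})$ on the control coordinate. Let $u_e$ vanish on the test coordinates and equal $(0,15M\nu_e)$ on the control coordinate. Set
\[\mathcal U=\{u_e,\ u_e+v_e:\ e\text{ an edge}\}.\]

Suppose $\mathcal T$ tiles the plane, and follow the path of a strict solution $\sigma$. Drive $x'$ from $0$ by the inputs $u_e$, and drive $x$ by the inputs $u_e+v_e$. Choose $x(0)$ so that $\zeta=\zeta^\sigma$ on the test coordinates and $\zeta=0$ on the control coordinate. The outputs agree forever and the inputs always differ. So the system is neither ULI nor ULDI.

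Suppose conversely that the system is not ULDI. Then there are arbitrarily long solutions of \eqref{rec} in $]-1,1[^p$ whose first input difference is nonzero. On the control coordinate they satisfy $|v_1(k+1)-v_2(k)|<5$. On that coordinate every input difference has $|v_1|\le5M$, while a difference between inputs of distinct edges has $|v_2|\ge10M$. So, apart from the last step, every difference is $0$ or $\pm v_e$. The same inequality then forces the differences to follow a path, with a constant sign that we may take to be $+$.

Centring and passing to a limit gives an allowed $\sigma$ and a solution of \eqref{rec} on $\Z$ with values in $[-1,1]^p$. Bounded solutions are unique, so this solution equals $\zeta^\sigma$ on the test coordinates. Thus $\sigma$ is a weak solution, and $\mathcal T$ tiles the plane. Both ULI and ULDI are therefore equivalent to the nonexistence of a tiling.\fin

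\begin{Remark}
This matrix has eigenvalues $2$ and $1/2$, and no nonzero invariant subspace inside $\ker\pi_p$. It thus meets both conditions that the algorithm of \cite{DPB} places on $A$. The remaining hypothesis there, that the attractor misses the boundary of the strip, cannot be dropped by any algorithm.\fin
\end{Remark}

\section{Examples}

\begin{Example}
The golden ratio $\varphi$ is a fundamental unit of $\Q(\sqrt5)$. So it is not a power with prime exponent in that field, and, being positive, it is not of the form $-4\gamma^4$. By Capelli's criterion \cite[Ch.~VI, Theorem 9.1]{Lang}, these two conditions make $X^N-\varphi$ irreducible over $\Q(\sqrt5)$. Hence $\varphi^{1/N}$ has degree $2N$. If $\gcd(m,N)=1$, then $\pm\varphi^{m/N}$ generates the same field. Therefore all the numbers
\[a=\pm\varphi^{m/N},\qquad N\ge10^6,\quad m\in\Z,\quad\gcd(m,N)=1,\]
are admissible. They are dense in $\R$, and they include both contractive and expansive systems.\fin
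\end{Example}

\begin{Example}
Take an admissible $a$ and a tile set that does not tile the plane. The system given by Theorem \ref{main} is ULI. Keep its alphabet and replace $a$ by a sufficiently close transcendental $a'$. Two inputs are still less than $1+|a'|$ apart, so by Theorem \ref{known} the new system is not ULI.\fin
\end{Example}

\section{Conclusions}

For transcendental $a$, uniform left invertibility of the scalar system is decided by one inequality. For a dense set of algebraic $a$, with alphabets in $\Q(a)$, it is undecidable. The equivalence problem of \cite{DMB,DPB} therefore has no general algorithmic solution, even in dimension one.

The construction uses exact data, and in the scalar case it uses the arbitrarily large initial states that the definition permits. We have not tried to minimize the degree of $a$. We do not know whether the scalar problem is decidable for rational $a$, or for $a=\varphi$.

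\section*{Appendix: proof of Proposition \ref{core}}

A strict solution is a weak solution. We construct the mirror system, show that a weak solution gives a tiling, and show that a tiling gives a strict solution.

\subsection*{Rules}

We describe the system by rules. Each rule is imposed at those $t$ for which $\sigma(t)$ lies in a given set, and has one of three forms:
\begin{itemize}
\item the outcome of $\kappa$ belongs to a set depending on $\sigma(t)$;
\item $R_\kappa(t)\ge R_\gamma(t)$;
\item $R_\kappa(t)>R_\gamma(t)$.
\end{itemize}
A rule holds \emph{weakly} if it holds or all the radii involved are infinite. It holds \emph{strictly} if it holds with $R_\kappa(t)<\infty$ in the first form, or with $R_\gamma(t)<\infty$ in the other two. Rules are converted into comparisons by adding declarations to the letters.

For the first form, attach two orders to each possible outcome $(\alpha,\alpha')$. In one, $\alpha^*<\alpha'$ are the two smallest elements. In the other, $\alpha^*<\alpha'$ are the two largest. The remaining elements are arranged in opposite ways in the two orders. Only the pair $(\alpha^*,\alpha')$ is increasing in both. The letter declares a permitted outcome and prescribes the sign $+1$ for its two orders.

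For the other forms, use the product of $\kappa$ and $\gamma$ with two lexicographic orders, which differ by reversing the order on the values of $\kappa$. Give priority to $\gamma$ for the rule with $\ge$, and to $\kappa$ for the rule with $>$. Unless both radii are infinite, the two signs are nonzero, and they agree exactly when the rule holds. The letter declares a sign and prescribes it for both orders.

Thus a weak solution satisfies the rules weakly. An allowed sequence that satisfies them strictly becomes a strict solution when the correct declarations are added.

\subsection*{The letters}

A \emph{type} has a label $b\in\Z/4\Z$, a parity $\tau\in\Z/2\Z$, and a role in $\{\mathsf T,\mathsf I,\mathsf M,\mathsf P,\mathsf Z\}$. There are $40$ ordinary types, one for each triple. For ordinary types write $e\to e'$ if the label increases by one, the parity changes exactly when $e$ has role $\mathsf Z$, and the roles follow one of the arrows
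\[\mathsf T\to\mathsf I,\quad\mathsf I\to\mathsf M,\quad\mathsf I\to\mathsf P,\quad\mathsf M\to\mathsf M,\quad\mathsf M\to\mathsf P,\quad\mathsf P\to\mathsf Z,\quad\mathsf Z\to\mathsf T .\]
There are also four initial types $e_0,e_1,e_2,e_3$, with labels $0,1,2,3$, parity $0$, and roles $\mathsf T,\mathsf I,\mathsf P,\mathsf Z$. The only arrows involving them are $e_0\to e_1\to e_2\to e_3\to(0,1,\mathsf T)$.

Every letter has a type $e$, an odd \emph{residue} $c\in\Z/8\Z$, and a clock in $\Z/8\Z$. The type is $e_0$ exactly when the clock is odd, and in that case $c$ equals the clock. A pair of letters is allowed if the clock increases by one.

The track $S$ shows $(e,c)$, with $(e,c)^*=(e,-c)$. The track $S_b$ is the same, except that letters with label $b$ are shown as a blank. Blanks are always fixed by the involution.

A letter with role $\mathsf T$ also carries a tile of $\mathcal T$, two bits $\xi$ and $\eta$, a binary digit $d$, and an incoming carry $f\in\{0,1\}$. Its outgoing carry is $df$. We extend the four colours of its tile by
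\[\text{west: }(\eta,f),\quad\text{east: }(\eta,df),\quad\text{south: }d,\quad\text{north: }d+f\bmod2 .\]
The letter \emph{points right} if $(c\bmod4,\xi)$ is $(1,0)$ or $(3,1)$, and \emph{points left} otherwise.

For each $\tau$ there are six more tracks, with trivial involution. They are blank except on letters with role $\mathsf T$ and parity $\tau$, where
\[\Xi_\tau=\xi,\qquad G_\tau=(\eta,f,df),\]
\[(H^1_\tau,H^2_\tau)=\begin{cases}(\text{east},\text{west})&\xi=0,\\(\text{west},\text{east})&\xi=1,\end{cases}\qquad
(V^1_\tau,V^2_\tau)=\begin{cases}(\text{north},\text{south})&\eta=0,\\(\text{south},\text{north})&\eta=1.\end{cases}\]

The rules at a letter with type $e$, label $b$, parity $\tau$ and residue $c$ are as follows. Every permitted outcome consists of two nonblank symbols.
\begin{itemize}
\item[(R1)] If $e\ne e_0$, the outcome of $S$ is $((e',2c-1),(e',2c+1))$ for some $e'\to e$.
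\item[(R2)] If $c\in\{3,5\}$, neither symbol in the outcome of $S_{b-1}$ has label $b$. For some $c'$, their residues are $(2c'-1,c')$ if $c=3$, and $(c',2c'+1)$ if $c=5$.
\item[(R3)] If the role is not $\mathsf T$, then $R_S\ge R_{\Xi_\tau}$. If the role is $\mathsf Z$, the outcome of $\Xi_\tau$ is $(0,1)$ when $c\equiv1\pmod4$, and $(1,0)$ otherwise.
\item[(R4)] If the role is $\mathsf I$, then $R_{H^1_\tau}>R_{\Xi_\tau}$. If it is $\mathsf M$, $\mathsf P$ or $\mathsf Z$, then $R_{H^2_\tau}>R_{\Xi_\tau}$.
\end{itemize}
The remaining rules apply only to ordinary types.
\begin{itemize}
\item[(R5)] If the role is $\mathsf T$, then $R_S\ge R_{G_{\tau-1}}$. In the outcome of $G_{\tau-1}$ both incoming carries are $1$. The bits $\eta$ in it are $(0,1)$ if the letter points right, and $(1,0)$ if it points left.
\item[(R6)] If the role is not $\mathsf T$, the two bits $\eta$ in the outcome of $G_{\tau-1}$ differ. At least one of its two outgoing carries is $1$ if and only if the role is $\mathsf P$ or $\mathsf Z$.
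\item[(R7)] If the role is not $\mathsf T$, then $R_{V^2_{\tau-1}}\ge R_{\Xi_\tau}$.
\item[(R8)] If the role is $\mathsf T$, then either both symbols in the outcome of $S_{b-1}$ have role $\mathsf T$, or $R_{V^1_{\tau-1}}\ge R_{S_{b-1}}$. An extra bit in the letter selects the alternative.
\end{itemize}
Outcome rules concern nine tracks, each with at most $177$ values. The inequalities concern $18$ pairs of tracks. So there are at most $2\cdot9\cdot177^2+36<10^6$ comparisons, whatever $\mathcal T$ is.

\subsection*{The hierarchy}

Given a $2$-adic integer $\omega$, the \emph{level} of $t\in\Z$ is the $2$-adic valuation of $t-\omega$. At most one point has infinite level. A sequence is \emph{hierarchical} if there are $\omega$ and a chain $e_0\to e_1\to e_2\to\cdots$ such that
\begin{equation}\label{hier}
S(t)=\big(e_\ell,\ (t-\omega)/2^\ell\bmod8\big)\qquad\text{whenever $t$ has finite level }\ell .
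\end{equation}

We will repeatedly use the following observation. Suppose \eqref{hier} holds at level $i$, the integer $j$ has valuation $i$, and $t$ has level greater than $i$. Then $t\pm j$ both have level $i$, and their residues add up to $(t-\omega)/2^{i-1}$. Hence
\begin{equation}\label{match}
t\pm j\text{ match on }S\iff t\text{ has level at least }i+2 .
\end{equation}

\begin{Lemma}\label{radii}
In a hierarchical sequence, let $t$ have finite level $\ell$ and label $b$.
\begin{itemize}
\item[(i)] If $\ell\ge1$, then $R_S(t)=2^{\ell-1}$.
\item[(ii)] $R_{S_{b-1}}(t)$ is $2^\ell$ or $2^{\ell+1}$. It is $2^\ell$ if the types at $t\pm2^\ell$ differ. If it is $2^{\ell+1}$, both symbols in the outcome have type $e_\ell$.
\item[(iii)] Rules (R1) and (R2) hold strictly at $t$.
\end{itemize}
\end{Lemma}

\emph{Proof:} Part (i) follows from \eqref{match}. The residues at $t\mp2^{\ell-1}$ are $2c\mp1$, which gives (R1).

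On $S_{b-1}$, level $\ell-1$ is blank and lower levels match. So only distances divisible by $2^\ell$ matter. One of $t\pm2^\ell$ has level $\ell+1$ and is not blank, so different types give a mismatch. The points $t\pm2^{\ell+1}$ have level $\ell$, and their residues add up to $2c\ne0$. This proves (ii).

If $c=3$, the points $t-2^\ell$ and $t+2^\ell$ have levels $\ell+1$ and $\ell+2$, and residues of the form $(2c'-1,c')$. If $c=5$, they have levels $\ell+2$ and $\ell+1$, and residues of the form $(c',2c'+1)$. This gives (R2).\fin

\begin{Lemma}\label{force}
An allowed sequence that satisfies (R1) and (R2) weakly is hierarchical.
\end{Lemma}

\emph{Proof:} We construct integers $\omega_\ell$, with $\omega_{\ell+1}\equiv\omega_\ell\pmod{2^{\ell+3}}$, such that \eqref{hier} holds with $\omega_\ell$ at levels $0,\dots,\ell$. Their $2$-adic limit is the required $\omega$. The clock gives $\omega_0$. For the inductive step, translate so that $\omega_\ell=0$.

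Let $t$ have level $\ell+1$. By \eqref{match}, $R_S(t)=2^\ell$. By (R1), the type at $t$ is a successor of $e_\ell$, and its residue is congruent to $t/2^{\ell+1}$ modulo $4$.

Now let $t$ have level at least $\ell+2$. Put $t_\pm=t\pm2^{\ell+1}$; these are consecutive points of level $\ell+1$. All nearer pairs match on $S$. So $t_-$ and $t_+$ either match or form an outcome permitted by (R1). In both cases they have the same type. Hence all points of level $\ell+1$ have one type $e_{\ell+1}$. We claim that the residue increases by $2$ from $t_-$ to $t_+$.

If $t$ has level at least $\ell+3$, the residue at $t_-$ is $3$ or $7$. In an outcome permitted by (R1), the left residue is $1$ or $5$. So the two points match, and their residues are $(3,5)$ or $(7,1)$.

If $t$ has level $\ell+2$, consider $t+2^\ell$. It has level $\ell$, residue $5$ and label $b=\ell\bmod 4$. Around it, on $S_{b-1}$, all pairs at distances not divisible by $2^\ell$ match. The pair at distance $2^{\ell+1}$ does not match and has label $b$, so by (R2) it is not the outcome. The outcome is therefore read at $t$ and $t_+$. By (R2), the residue at $t_+$ is $2c+1$, where $c$ is the residue at $t$. The same argument at $t-2^\ell$, which has residue $3$, gives the residue $2c-1$ at $t_-$.

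This proves the claim. So the residues at level $\ell+1$ are $t/2^{\ell+1}$ throughout, or $t/2^{\ell+1}+4$ throughout. Take $\omega_{\ell+1}=0$ or $\omega_{\ell+1}=2^{\ell+3}$ accordingly.\fin

\subsection*{Rows and rectangles}

In a hierarchical sequence, let $0=n_0<n_1=4<n_2<\cdots$ be the levels with role $\mathsf T$. If the list ends at $n_s$, put $n_{s+1}=\infty$. \emph{Stage} $s$ consists of the levels $n_s\le\ell<n_{s+1}$, and has parity $s\bmod 2$. If it is finite, its roles are $\mathsf T,\mathsf I$, then zero or more $\mathsf M$, then $\mathsf P,\mathsf Z$. If it is infinite, they are $\mathsf T,\mathsf I,\mathsf M,\mathsf M,\dots$

An $s$-\emph{cell} is a point of level $n_s$. An $s$-\emph{row} is a maximal interval of points of level less than $n_{s+1}$. The midpoint of two consecutive $s$-cells in an $s$-row belongs to stage $s$ and does not have role $\mathsf T$. Every second such midpoint has role $\mathsf I$.

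Suppose $n_{s+1}<\infty$. One of the two points bounding an $s$-row is an $(s+1)$-cell; call it the \emph{inner end}. The other, the \emph{outer end}, has higher level. The row contains
\[W_s=2^{n_{s+1}-n_s-1}\ge8\]
$s$-cells. Number them $X=0,\dots,W_s-1$, starting from the inner end. The midpoint between $X$ and $X+1$ has role $\mathsf I$ exactly when $X$ is even.

Suppose also $n_{s+2}<\infty$. Each $(s+1)$-row contains $2W_{s+1}$ $s$-rows. Number them $Y=0,\dots,2W_{s+1}-1$, starting from its inner end. The point between rows $Y$ and $Y+1$ is an $(s+1)$-cell exactly when $Y$ is even. An $(s+1)$-row thus lists the cells $(X,Y)$ of a rectangle, traversing its rows in alternating directions.

Reflection about a point of level at least $n$ preserves each level up to and including $n$. So reflection about a point of level at least $n_{s+1}$ preserves the coordinate $X$ of $s$-cells. Reflection about a point of level at least $n_{s+2}$ preserves both $X$ and $Y$.

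\subsection*{From a weak solution to a tiling}

A weak solution is hierarchical by Lemma \ref{force}.

\smallskip
\emph{Step 1. If $n_s<\infty$, then $\xi$ alternates along the $s$-cells of each $s$-row, and $R_{\Xi_\tau}=2^{n_s}$ at the midpoints, where $\tau=s\bmod2$. If $n_{s+1}<\infty$, then $\xi=X\bmod2$.}

We use induction on $s$, and within stage $s$ induction on the level $\ell$ of a midpoint $t$. At distance less than $2^\ell$ from $t$, the track $\Xi_\tau$ shows only cells of stages $s,s-2,\dots$ Those of earlier stages match, since reflection about $t$ preserves their $X$. Within the same distance, $\xi$ alternates along the $s$-cells on each side of $t$, by the induction on $\ell$.

If the two nearest $s$-cells had equal $\xi$, we would get $R_{\Xi_\tau}(t)\ge2^\ell>R_S(t)$. This contradicts (R3). So they differ, and the radius is $2^{n_s}$.

If $n_{s+1}<\infty$, the centre of a row has role $\mathsf Z$. It lies between the cells $X=W_s/2-1$, which is odd, and $X=W_s/2$. The inner end is on its right exactly when its residue is $1$ modulo $4$. So the second part of (R3) gives $\xi=X\bmod2$. This proves the step.

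Both $\xi$ and $c\bmod4$ alternate, so all $s$-cells of an $s$-row point in the same direction. In a finite row this direction is away from the inner end. In a finite row, (R4) now says that the east colour of cell $X$ equals the west colour of cell $X+1$. In particular $\eta$ is constant on its $s$-cells.

\smallskip
\emph{Step 2. If $n_{s+1}<\infty$, then $\eta$ alternates along the $s$-rows of each $(s+1)$-row, and every $s$-row has incoming carry $1$ at $X=0$. If $n_{s+2}<\infty$, then $\eta=Y\bmod2$.}

Use induction on $s$. Let $t$ be an $(s+1)$-cell, of parity $\tau$. By (R5), $G_{\tau-1}$ has a mismatch within distance $2^{n_{s+1}-1}$, and the first mismatch has different bits $\eta$. By induction, $\eta$ is symmetric about $t$ on stages $s-2,s-4,\dots$ So this mismatch is between $s$-cells of the two rows with inner end $t$.

Since $\eta$ is constant on each of these rows, the first mismatch is at their cells $X=0$. By (R5), both have incoming carry $1$. In the direction in which $t$ points, the first row has $\eta=0$ and the second has $\eta=1$. By Step 1 this direction is constant along the $(s+1)$-row, and the assertions follow.

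\smallskip
\emph{Step 3. Let $n_{s+1}<\infty$. Order the $s$-rows of an $(s+1)$-row in its direction, and discard the first and last if they exist. The remaining rows, stacked from south to north, form a valid tiling.}

Only the vertical colours remain to be checked. Two consecutive rows with a common outer end $t$ have $\eta=1$ and $\eta=0$, in this order. By (R7) and Step 1, $R_{V^2_{\tau-1}}(t)\ge2^{n_{s+1}}$. So, for every $X$, the north colour in the first row equals the south colour in the second.

Now let $t$ be their common inner end. It is not the first or last $(s+1)$-cell of its row. So both points $t\pm2^{n_{s+1}}$ belong to stage $s+1$, and exactly one has role $\mathsf I$. By Lemma \ref{radii}(ii), $R_{S_{b-1}}(t)=2^{n_{s+1}}$, and the first alternative of (R8) fails. The second alternative gives the required equality of colours.

\smallskip
\emph{Step 4. If $n_{s+1}<\infty$, then $n_{s+2}<\infty$ and $W_{s+1}>W_s$.}

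Read the digits $d$ of an $s$-row as a binary number, with least significant digit at $X=0$. Along the rows of Step 3 this number increases by one modulo $2^{W_s}$. Say that a row \emph{overflows} if its last outgoing carry is $1$. Among these rows, overflows occur exactly once every $2^{W_s}$ rows.

Let $t$ be a common outer end of two $s$-rows within an $(s+1)$-row. Their last cells have different $\eta$, so they do not match on $G_{\tau-1}$. A nearer mismatch would have equal bits $\eta$, which (R6) forbids. Hence, by (R6), one of these two rows overflows if and only if $t$ has role $\mathsf P$ or $\mathsf Z$.

If $n_{s+2}=\infty$, an $(s+1)$-row is infinite and contains infinitely many overflows. But stage $s+1$ then has no role $\mathsf P$ or $\mathsf Z$, a contradiction. So $n_{s+2}<\infty$.

Put $J=2W_{s+1}\ge16$. The point between rows $J/4-1$ and $J/4$ has role $\mathsf P$. The point between rows $J/2-1$ and $J/2$ has role $\mathsf Z$. So there are two distinct overflows at most $J/4+1$ rows apart. Thus $2^{W_s}\le W_{s+1}/2+1$, which gives $W_{s+1}>W_s$.

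\smallskip
Since $n_1=4$, all stages are finite and $W_s\to\infty$. By Step 3, $\mathcal T$ tiles a rectangle of size $W_s\times(2W_{s+1}-2)$ for every $s$. Hence it tiles the plane.

\subsection*{From a tiling to a strict solution}

Fix a tiling of the plane. Choose a $2$-adic integer $\omega\notin\Z$, so that every point has finite level. Choose the chain of types so that
\[W_0=8,\qquad W_{s+1}=2^{W_s+1}.\]
Define $S$ by \eqref{hier}, and let the clock be $t-\omega\bmod8$. Give an $s$-cell with coordinates $(X,Y)$ the tile at $(X,Y)$, and the bits $\xi=X\bmod2$ and $\eta=Y\bmod2$. Let $d$ be digit $X$ of $Y\bmod2^{W_s}$. Let $f=1$ exactly when all lower digits are $1$; in particular $f=1$ at $X=0$. The extended colours then agree throughout each rectangle, and every cell points away from the inner end of its row.

Rules (R1) and (R2) hold strictly by Lemma \ref{radii}. All data on stages $s-2,s-4,\dots$ are symmetric about any point of level at least $n_s$. So those stages cause no mismatch in the following checks.

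Let $t$ be a point of stage $s$ whose role is not $\mathsf T$. The two nearest $s$-cells have different $\xi$ and equal facing colours. So $R_{\Xi_\tau}(t)=2^{n_s}\le R_S(t)$, and (R4) holds. The outcome at role $\mathsf Z$ is the one computed in Step 1, so (R3) holds.

Let $t$ be a point of stage $s+1$. The two adjacent $s$-rows have different $\eta$, so $R_{G_{\tau-1}}(t)=2^{n_s}\le R_S(t)$. If $t$ has role $\mathsf T$, the outcome is read at the cells $X=0$, and (R5) holds.

Otherwise $t$ lies between rows $Y$ and $Y+1$ with $Y$ odd, and the outcome is read at their last cells. Row $Y+1$ does not overflow. Row $Y$ overflows exactly when $2^{W_s}$ divides $Y+1$. The rectangle has $4\cdot2^{W_s}$ rows, so this happens exactly when $t$ has role $\mathsf P$ or $\mathsf Z$. This gives (R6).

In both cases the facing colours of the two rows agree, so the relevant vertical track has radius at least $2^{n_{s+1}}$. This gives (R7). It also gives the second alternative of (R8) when $R_{S_{b-1}}(t)=2^{n_{s+1}}$. If that radius is $2^{n_{s+1}+1}$, the first alternative holds by Lemma \ref{radii}(ii).

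All the radii required to be finite are finite, so the rules hold strictly. This proves Proposition \ref{core}.\fin

\section{Notations}

\begin{itemize}
\item $\|x\|$: distance from $x$ to $\Z$ (Section 3).
\item ULI, ULDI: the two invertibility properties (Definition \ref{uli}).
\item $N$, $\beta=a^N$: data of an admissible number (Definition \ref{adm}).
\item $R_\kappa(t)$: radius of the track $\kappa$ at $t$ (Definition \ref{track}).
\item $\varsigma_i$: prescribed signs (Definition \ref{mirror}).
\item $\mu$, $\mathcal G$: state and alphabet of the midpoint system (Lemma \ref{mid}).
\item $P$, $\Lambda$: minimal polynomial of $a$ and the sum of the moduli of its coefficients (Lemma \ref{sim}).
\item $n_s$, $W_s$: first level and row width of stage $s$ (Appendix).
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Berger} R. Berger, \emph{The undecidability of the domino problem}, Mem. Amer. Math. Soc. 66 (1966).

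\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis, \emph{Deciding stability and mortality of piecewise affine dynamical systems}, Theoret. Comput. Sci. 255 (2001).

\bibitem{BH} U. Boker, G. Hefetz, \emph{On the comparison of discounted-sum automata with multiple discount factors}, arXiv:2301.04086.

\bibitem{DMP} M. Dekking, M. Mend\`es France, A. van der Poorten, \emph{Folds!}, Math. Intelligencer 4 (1982).

\bibitem{DM} N. Dubbini, M. Monge, \emph{An equivalent of Kronecker's theorem for powers of an algebraic number and structure of linear recurrences of fixed length}, arXiv:0910.5182.

\bibitem{DMB} N. Dubbini, M. Monge, A. Bicchi, \emph{Left invertibility of I/O quantized linear systems in dimension 1: a number theoretic approach}, arXiv:0911.0768.

\bibitem{DPB} N. Dubbini, B. Piccoli, A. Bicchi, \emph{Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs}, arXiv:1103.4039.

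\bibitem{Even} S. Even, \emph{On information lossless automata of finite order}, IEEE Trans. Electronic Computers 14 (1965).

\bibitem{FOPSW} N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, \emph{On the decidability of reachability in linear time-invariant systems}, arXiv:1802.06575.

\bibitem{Hooper} P. K. Hooper, \emph{The undecidability of the Turing machine immortality problem}, J. Symbolic Logic 31 (1966).

\bibitem{KN} L. Kuipers, H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{Lang} S. Lang, \emph{Algebra}, revised 3rd ed., Springer, 2002.

\bibitem{LS} D. Lind, K. Schmidt, \emph{Homoclinic points of algebraic $\Z^d$-actions}, J. Amer. Math. Soc. 12 (1999).

\bibitem{Mahler} K. Mahler, \emph{An unsolved problem on the powers of $3/2$}, J. Austral. Math. Soc. 8 (1968).

\bibitem{Robinson} R. M. Robinson, \emph{Undecidability and nonperiodicity for tilings of the plane}, Invent. Math. 12 (1971).

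\bibitem{SM} M. K. Sain, J. L. Massey, \emph{Invertibility of linear time-invariant dynamical systems}, IEEE Trans. Automat. Control 14 (1969).

\bibitem{SV} N. Sidorov, A. Vershik, \emph{Bijective arithmetic codings of hyperbolic automorphisms of the 2-torus, and binary quadratic forms}, J. Dynam. Control Systems 4 (1998).

\end{thebibliography}

\end{document}
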